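# Sharp Stability Bounds for Multiagent Coordination over Arbitrarily Switching Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast disagreement can grow among $q$ agents whose links carry complex gains that vary arbitrarily, from link to link and in time, within a compact set $\mathcal K$. The growth rate is at most $q\Gamma(\mathcal K)$, where $\Gamma$ is an explicit integral over the unit circle. The overshoot is at most $2/\sqrt e$, and a fixed ring network attains the rate up to $O(1/q)$. The proof builds one Lyapunov function for all networks from the area of an intersection of discs centered at the agents. We then apply the result to the Multiagent Coordination Optimization (MCO) algorithm. For large, weakly coupled swarms, we find in closed form, to leading order, the friction that is necessary and sufficient for convergence under every sequence of digraphs. It exceeds the friction required by any fixed digraph.

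## I. Introduction

The MCO algorithm studied by Hui and Zhang [1] adds consensus terms to particle swarm optimization [2]. Each agent is pulled toward the best position known to the swarm, and also adjusts its position and velocity toward those of its neighbors in a changing digraph. One aim stated in [1] is robustness to uncertainty in this network. The convergence theorem proved there, however, imposes eigenvalue and Euclidean-norm conditions on each iteration matrix, and the sequel [3] follows the same approach. They do not identify the parameters that are safe when the topology is unknown.

For first-order averaging with nonnegative weights, the convex hull of the states is a Lyapunov function for all topologies [4], although a common quadratic Lyapunov function need not exist [5]. The hull is no longer invariant once the coupling carries a phase. This happens in pursuit with an offset angle [6], in consensus with rotated coordinates [7], in coupled oscillators [8], and in MCO, whose agents oscillate about the best position. Such systems are commonly treated through the eigenvalues of a given graph, or under dwell-time assumptions as in [9].

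Information valid for all graphs has mainly been spectral. Dmitriev and Dynkin [10] confined Laplacian eigenvalues to a sector, which is the bound used in [1]. For bounded weights, Agaev and Chebotarev [11] showed that the eigenvalues of circulant digraphs fill a polygon whose boundary tends to two cycloids, and conjectured that no other eigenvalues occur. Chebotarev recently disproved this for every order above four [12], [13]. Even an exact eigenvalue region would not settle the switching problem, since eigenvalues do not control products of noncommuting matrices. The growth rate of such products is in general hard even to approximate [14].

In this paper, we first solve the switching problem, up to an error $O(1/q)$, for the network

$$\dot z_j=\sum_{k\ne j}w_{jk}(t)(z_k-z_j),\qquad z_j\in\mathbb C,\quad j=1,\dots,q.\tag{1}$$

If the gains lie in a compact set $\mathcal K\subset\mathbb C$, then over a time $t$ the circumradius of the agents is multiplied by at most $(2/\sqrt e)\,e^{q\Gamma(\mathcal K)t}$, where

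$$\Gamma(\mathcal K)=\frac1{2\pi}\int_0^{2\pi}\max_{w\in\mathcal K}\operatorname{Re}\big[w(e^{\mathrm is}-1)\big]\,ds.\tag{2}$$

No symmetry, connectivity, dwell time or smallness is assumed. A constant circulant network has rate $q\Gamma(\mathcal K)-O(1/q)$. Thus, for every uncertainty set, a ring is asymptotically the worst of all switching networks. We then use this theorem to show that the critical friction of weakly coupled MCO is governed by

$$H(\theta)=\frac{(3-\pi^2/4-\theta^2)\cos\theta+3\theta\sin\theta}{\pi^2},\tag{3}$$

where $\theta$ is the phase of the coupling.

Several tools are classical: the geometry of intersections of equal discs [15], Bonnesen's inequality [16], the construction of a norm from bounded products [17], and averaging. The circulant examples extend those of [11], and one pointwise estimate is modeled on calibration proofs of the isoperimetric inequality. The new ingredients are the Lyapunov function (10) and the comparison inequality of Lemma 4.3.

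Section II fixes notation, and Section III describes the algorithm. The main results are proved in Section IV and evaluated on examples in Section V. Section VI concludes.

## II. Mathematical Preliminaries

Let $q\ge2$. We write $\mathbf 1$ for the all-ones vector and call its multiples *constant*. Let $D(c,R)$ be the closed disc with center $c$ and radius $R$. Put $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, $a_+=\max\{a,0\}$ and $|z|_\infty=\max_j|z_j|$. Disagreement is measured by the circumradius

$$r(z)=\min_{c\in\mathbb C}|z-c\mathbf 1|_\infty ,$$

a seminorm on $\mathbb C^q$ that vanishes exactly on constant vectors.

The Laplacian of a *gain matrix* $W=[w_{jk}]\in\mathbb C^{q\times q}$ is defined by $(L(W)z)_j=\sum_{k\ne j}w_{jk}(z_j-z_k)$. Hence (1) reads $\dot z=-L(W(t))z$, and digraphs correspond to $w_{jk}\in\{0,1\}$. For a nonempty compact set $\mathcal K$, let $F_{\mathcal K}(u)=\max_{w\in\mathcal K}\operatorname{Re}(wu)$, which we call its support function. The quantity (2) is monotone in $\mathcal K$ and satisfies $\Gamma(\mathcal K-c)=\Gamma(\mathcal K)+\operatorname{Re}c$. We define

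$$G(W)=\sum_{k=1}^q\Gamma\big(\{w_{jk}:j\ne k\}\big).\tag{4}$$

Two known results will be used.

**Lemma 2.1 (Steiner, Bonnesen; see [16]).** *Let $Q\subset\mathbb C$ be compact and convex, with area $A>0$, perimeter $P$ and diameter $d$. Then $Q+D(0,s)$ has area $A+Ps+\pi s^2$ for $s\ge0$, and $dP-2A\ge\pi d^2/2$.*

The second assertion is Bonnesen's inequality $sP\ge A+\pi s^2$, valid for $s$ between the inradius and the circumradius, taken at $s=d/2$.

The *joint spectral radius* of a bounded set of matrices is $\rho=\lim_{t\to\infty}\sup\|M_t\cdots M_1\|^{1/t}$, the supremum being over all products of length $t$.

**Lemma 2.2 ([17], [18]).** *A finite set of matrices and its convex hull have the same joint spectral radius $\rho$. If $\rho<1$, all products decay geometrically and uniformly. If $\rho>1$, some finite product has spectral radius greater than one.*

## III. Multiagent Coordination Optimization under Switching

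### A. The Algorithm

To minimize $f:\mathbb R^n\to\mathbb R$, the agents iterate

$$v_j(t+1)=mv_j(t)+\sum_{k\ne j}a_{jk}(t)\big[\eta(v_k(t)-v_j(t))+\mu(x_k(t)-x_j(t))\big]+\kappa(p(t)-x_j(t)),\tag{5}$$

$$x_j(t+1)=x_j(t)+v_j(t+1),\tag{6}$$

$$p(t+1)=p(t)+s(t)(x_{\min}(t)-p(t)).\tag{7}$$

Here $[a_{jk}(t)]$ is the adjacency matrix of an arbitrary digraph and $x_{\min}$ is the position of a best agent. We have $s(t)=1$ if $f(x_{\min}(t))<f(p(t))$, and $s(t)=\kappa$ otherwise.

We take constant gains $\eta,\mu\ge0$, not both zero, and an inertia weight $m\in(0,1]$. We refer to $\log(1/m)$ as the *friction*. The iteration of [1] has $m=1$, and $m<1$ is the scalar case of the variant in [3] after rescaling the gains. We assume $(1-\sqrt m)^2<\kappa<1$, so that an isolated agent oscillates.

The differences $x_k-x_j$ and $v_k-v_j$ obey a switched linear system that involves neither $p$ nor $f$. Let $\rho$ be its joint spectral radius over all digraphs on $q$ nodes. We ask for which parameters $\rho<1$.

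### B. Complex Form

The $n$ coordinates of the differences evolve separately under the same matrices, so we treat one coordinate. Let $\alpha=\sqrt m\,e^{\mathrm i\omega}$, $0<\omega<\pi$, solve $\alpha^2-(1+m-\kappa)\alpha+m=0$, and put

$$\beta=\frac{\mu+\eta-\eta/\alpha}{2\mathrm i\operatorname{Im}\alpha},\qquad \theta=|\arg\beta|,\qquad\varepsilon=q|\beta|.\tag{8}$$

Then $\beta\ne0$ and $\operatorname{Re}\beta=\eta/(2m)$, so $0\le\theta\le\pi/2$.

**Lemma 3.1.** *The map $(x_j,v_j)\mapsto z_j=x_j-\bar\alpha(x_j-v_j)$ is a real-linear bijection. Modulo constant vectors, $y(t)=\alpha^{1-t}\beta z(t)$ satisfies $y(t+1)=y(t)+T_ty(t)$, where*

$$(T_ty)_j=\beta\sum_{k\ne j}a_{jk}(t)\Big[(y_k-y_j)+e^{-2\mathrm i\omega t}\,\overline{(y_k-y_j)}\Big].\tag{9}$$

*Moreover, $|T_ty|_\infty\le4\varepsilon r(y)$.*

*Proof.* We have $\operatorname{Im}z_j=(x_j-v_j)\operatorname{Im}\alpha$ and $\operatorname{Im}(\alpha z_j)=x_j\operatorname{Im}\alpha$. This gives bijectivity and $\mu x_j+\eta v_j=2\operatorname{Re}(\alpha\beta z_j)$. By (5) and (6),

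$$z_j(t+1)=\alpha z_j(t)+\sum_{k\ne j}a_{jk}(t)\,2\operatorname{Re}\big[\alpha\beta(z_k(t)-z_j(t))\big]+\kappa p(t).$$

Multiplying by $\alpha^{-t}\beta$ yields (9). The last bound follows from $|y_k-y_j|\le2r(y)$. ∎

## IV. Convergence Analysis

### A. A Common Lyapunov Function

For nonconstant $z\in\mathbb C^q$ and $R>0$, let

$$Q(z,R)=\bigcap_{j=1}^qD(z_j,R),$$

with area $A(z,R)$ and perimeter $P(z,R)$. This set is empty for $R<r(z)$, is a single point $c_0$ for $R=r(z)$, and has interior points for $R>r(z)$. Define $d(z)=\min\{R\ge r(z):\operatorname{diam}Q(z,R)\ge R\}$ and

$$\varphi(z,R)=\log R-\frac{2A(z,R)}{\pi R^2},\qquad V(z)=\max_{r(z)\le R\le d(z)}\varphi(z,R).\tag{10}$$

**Lemma 4.1.** *Let $z,z'$ be nonconstant, $r=r(z)$ and $d=d(z)$.*

*i) $r<d\le2r$, and $\operatorname{diam}Q(z,R)\le R$ for $r\le R\le d$, with equality at $R=d$. Also, $|d(z)-d(z')|\le2|z-z'|_\infty$.*

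*ii) $V$ is continuous, $V(az+b\mathbf 1)=V(z)+\log|a|$ for $a\neq0$, and $r\le e^{V(z)}\le2r/\sqrt e$.*

*iii) $\varphi(z,R)\le V(z)$ for $0<R\le d$, and $\varphi(z,d+s)\le V(z)+O(s^2)$ as $s\downarrow0$.*

*iv) If the maximum in (10) is attained at $R>r$, then $RP(z,R)-2A(z,R)\le\pi R^2/2$.*

*Proof.* For $R\ge r$, $s\ge0$ and $0\le\lambda\le1$, the triangle inequality gives

$$Q(z,R)+D(0,s)\subset Q(z',R+s+|z-z'|_\infty),\tag{11}$$

$$(1-\lambda)Q(z,R)+\lambda c_0\subset Q(z,R-\lambda(R-r)).\tag{12}$$

*i)* By (11), $Q(z,R)\supset D(c_0,R-r)$. The set of radii defining $d$ therefore contains $2r$. It does not contain $r$, and it is closed by compactness. For $R<d$ the diameter is less than $R$. Hence (12) gives $(1-\lambda)\operatorname{diam}Q(z,d)<d$ for $\lambda>0$, and equality at $d$ follows. Taking $s=|z-z'|_\infty$ in (11) gives $\operatorname{diam}Q(z',d+2s)\ge d+2s$, so $d(z')\le d+2s$. The reverse bound follows by symmetry.

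*ii)* The area $A$ is jointly continuous by dominated convergence, and $r,d$ are continuous, so $V$ is continuous. The scaling rule is immediate, and $\varphi(z,r)=\log r$. Finally,

$$\varphi(z,R)\le\log R-2(1-r/R)^2\qquad(R\ge r).$$

The right side has derivative $(1-2r/R)^2/R\ge0$ and equals $\log(2r)-1/2$ at $R=2r$.

*iii)* For $R<r$ we have $\varphi(z,R)=\log R<\varphi(z,r)$, which gives the first claim. For fixed numbers $R,A,P$,

$$\frac{d}{ds}\Big[\log(R+s)-\frac{2(A+sP)}{\pi(R+s)^2}\Big]_{s=0}=\frac{2}{\pi R^3}\Big(\frac{\pi R^2}{2}-RP+2A\Big).\tag{13}$$

By (11) and Lemma 2.1, $A(z,d+s)\ge A(z,d)+sP(z,d)$. Since $Q(z,d)$ has diameter $d$, Lemma 2.1 also shows that (13) is nonpositive at $R=d$. This proves the second claim.

*iv)* Perimeter is monotone on convex sets, so (12) gives $P(z,R-s)\ge P(z,R)-O(s)$. By (11) and Lemma 2.1,

$$A(z,R-s)\le A(z,R)-sP(z,R)+O(s^2).$$

If (13) were negative, we would have $\varphi(z,R-s)>\varphi(z,R)$ for small $s>0$, a contradiction. ∎

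Next we parametrize the boundary of $Q=Q(z,R)$. Let $Z$ be the set of distinct values of the $z_j$, and put

$$E_y=\{\tau\in\mathbb R/2\pi\mathbb Z:\ y-Re^{\mathrm i\tau}\in Q\},\qquad E=\bigcup_{\xi\in Z}E_\xi .$$

**Lemma 4.2.** *Let $R=1>r(z)$ and $Y=\{y:Q\subset D(y,1)\}$. Let $c(\tau)$ be the point of $Q$ minimizing $\langle c,e^{\mathrm i\tau}\rangle$, let $\xi(\tau)=c(\tau)+e^{\mathrm i\tau}$, and let $\varrho$ be the indicator of the complement of $E$.*

*i) For $y\in Y$, the set $E_y$ equals $\{\tau:\xi(\tau)=y\}$ and is a closed arc, possibly a point or empty.*

*ii) The curve $\xi(\cdot)$ is continuous, piecewise smooth and contained in $Y$, and $\xi'=\mathrm i\varrho e^{\mathrm i\tau}$.*

*iii) For $y\in\mathbb C$, the function $h(\tau)=\langle\xi(\tau)-y,e^{\mathrm i\tau}\rangle$ satisfies*

$$h+\mathrm ih'=e^{-\mathrm i\tau}(\xi(\tau)-y),\qquad h''=\varrho-h\ \text{ a.e.},\qquad\int_Eh\,d\tau=P-2A,\qquad\int_Eh'\,d\tau=0 .$$

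*Proof.* Since $Q$ is strictly convex, $c(\tau)$ is unique and continuous.

*i)* The point $y-e^{\mathrm i\tau}$ minimizes $\langle\cdot,e^{\mathrm i\tau}\rangle$ over $D(y,1)\supset Q$. It therefore belongs to $Q$ exactly when it equals $c(\tau)$. Also, $E_y$ is the intersection over $\xi\in Z\setminus\{y\}$ of the arcs $\{\tau:2\langle y-\xi,e^{\mathrm i\tau}\rangle\ge|y-\xi|^2\}$. Each is shorter than $\pi$, so the intersection is connected.

*ii)* Since $Z\subset Y$, the arcs $E_\xi$ are disjoint and the curve is constant on each. As $Q$ has interior points, its inner normal cone at $c(\tau)$ is generated by the unit vectors $\nu_\xi=\xi-c(\tau)$, where $\xi\in Z$ and $|\xi-c(\tau)|=1$. If $\tau\notin E$, then $e^{\mathrm i\tau}$ lies in this cone and is not a generator, so it is interior to the cone. Thus $c$ is locally constant off $E$, which gives the formula for $\xi'$.

For any $\tau$, write $e^{\mathrm i\tau}=\sum\lambda_\xi\nu_\xi$ with $\lambda_\xi\ge0$. Necessarily $\sum\lambda_\xi\ge1$. For $b\in Q$, the inequality $|b-\xi|\le1$ reads $|b-c(\tau)|^2\le2\langle b-c(\tau),\nu_\xi\rangle$. Hence $|b-c(\tau)|^2\le2\langle b-c(\tau),e^{\mathrm i\tau}\rangle$, that is, $|b-\xi(\tau)|\le1$.

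*iii)* The first two identities follow by differentiating $e^{-\mathrm i\tau}(\xi(\tau)-y)$. The curve $c$ traverses $\partial Q$ counterclockwise, with $c'=-\mathrm i(1-\varrho)e^{\mathrm i\tau}$. Hence $P=\int_Ed\tau$, and Green's formula gives $2A=\int_E(1-h)\,d\tau$. Finally, $(|c-y|^2)'=-2(1-\varrho)h'$ integrates to zero. ∎

The following inequality is the central step. It compares an arbitrary configuration with a circle.

**Lemma 4.3.** *Suppose that $R>r(z)$, $\operatorname{diam}Q\le R$ and $RP-2A\le\pi R^2/2$. Let $\mathcal K$ be a finite set containing $0$. Then for every $k$,*

$$\sum_{\xi\in Z}\int_{E_\xi}F_{\mathcal K}\big(e^{-\mathrm i\tau}(z_k-\xi)\big)\,d\tau\le\frac{\pi R}{2}\,\Gamma(\mathcal K).\tag{14}$$

*Proof.* By scaling, take $R=1$. Keep the arcs $E_\xi$ and the points $\xi$ fixed, and replace $z_k$ in (14) by a variable $y$. The left side is convex in $y$, and $z_k$ belongs to the compact convex set $Y$. It therefore suffices to prove

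$$\int_EF_{\mathcal K}(-h-\mathrm ih')\,d\tau\le\frac14\int_0^{2\pi}F_{\mathcal K}(e^{\mathrm is}-1)\,ds\tag{15}$$

when $y$ is an extreme point of $Y$. Note that $h=1-\langle y-c(\tau),e^{\mathrm i\tau}\rangle\ge0$.

*Step 1: reduction to one family of integrands.* The function $u\mapsto F_{\mathcal K}(-1-\mathrm iu)$ on $\mathbb R$ is convex and piecewise linear. Expand it about $u=0$ and use homogeneity. On the half-plane $h\ge0$, this expresses $F_{\mathcal K}(-h-\mathrm ih')$ as the sum of $F_{\mathcal K}(-1)h$, a real multiple of $h'$, and a nonnegative combination of functions

$$(\pm h'\sin\vartheta-h\cos\vartheta)_+,\qquad0<\vartheta\le\pi/2 .$$

The same expansion applies on the right of (15), with $1-e^{\mathrm is}$ in place of $h+\mathrm ih'$.

The coefficient $F_{\mathcal K}(-1)$ is nonnegative because $0\in\mathcal K$. For the term $h$, inequality (15) is the hypothesis $P-2A\le\pi/2$. For the term $h'$, both sides vanish. Reflecting the configuration interchanges the two signs in the remaining terms. Since $\int_0^{2\pi}(\cos(s\pm\vartheta)-\cos\vartheta)_+ds=2(\sin\vartheta-\vartheta\cos\vartheta)$, it remains to prove

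$$\int_EU_+\,d\tau\le\frac{\sin\vartheta-\vartheta\cos\vartheta}{2},\qquad U=h'\sin\vartheta-h\cos\vartheta.\tag{16}$$

*Step 2: the distance from $y$ rises through $(0,1)$ at most once.* Put $\ell=|\xi(\tau)-y|=(h^2+h'^2)^{1/2}$. This function is Lipschitz, and $\ell\ell'=\varrho h'$.

Suppose that $h'=0$ and $0<h<1$ at some $\tau$. Then $y$ lies strictly between $\xi(\tau)$ and $c(\tau)$. The first point is in $Y$ by Lemma 4.2, and the second is in $Y$ because $\operatorname{diam}Q\le1$. This contradicts the extremality of $y$.

The open set $\{h'>0\}$ is not the whole circle. On each of its components, $\ell$ is nondecreasing and, by the preceding paragraph, starts either from $0$ or from a value at least $1$. A component that starts from $0$ begins at the terminal point of the arc $\{\ell=0\}=E_y$, so there is at most one. Consequently, for every continuous $g\ge0$ that vanishes on $[1,\infty)$,

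$$\int_{\{h'>0\}}g(\ell)\,\ell'\,d\tau\le\int_0^1g(u)\,du.\tag{17}$$

*Step 3: a pointwise estimate.* On $\{U>0\}$ we have $h'>0$. There we can write $h'=\ell\cos\gamma$ and $h=\ell\sin\gamma$ with $0\le\gamma<\vartheta$, so that $U=\ell\sin(\vartheta-\gamma)$ and $\ell'=\varrho\cos\gamma$.

The function $\tilde U=h'\cos\vartheta+h\sin\vartheta$ satisfies $\tilde U'=\varrho\cos\vartheta+U$ and $U^2+\tilde U^2=\ell^2$. At both ends of a component of $\{U>0\}$ we have $U=0$ and $\tilde U\ge0$, hence $\tilde U=\ell$. Integrating $(\ell-\tilde U)'$ over the component gives $\int U=\int\varrho(\cos\gamma-\cos\vartheta)$. Summing over components,

$$\int_EU_+\,d\tau=\int_{\{U>0\}}(1-\varrho)U\,d\tau=\int_{\{U>0\}}\varrho\big[\cos\gamma-\cos\vartheta-\ell\sin(\vartheta-\gamma)\big]d\tau.\tag{18}$$

Define $\psi\in[0,\vartheta]$ by $\sin\psi=\min\{\ell,\sin\vartheta\}$, and put $g(\ell)=1-\cos(\vartheta-\psi)$. The bracket in (18) is at most

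$$\cos\gamma-\cos\vartheta-\sin\psi\sin(\vartheta-\gamma)=g(\ell)\cos\gamma-\cos\vartheta\,[1-\cos(\gamma-\psi)]\le g(\ell)\cos\gamma .$$

The function $g$ is continuous, nonnegative, and zero for $\ell\ge\sin\vartheta$. By (17), the quantity (18) is at most

$$\int_0^\vartheta[1-\cos(\vartheta-\psi)]\cos\psi\,d\psi=\frac{\sin\vartheta-\vartheta\cos\vartheta}{2}.$$

This proves (16). ∎

The left side of (14) controls the area that $Q$ can lose when the other agents react to agent $k$. This gives the Lyapunov inequality.

**Lemma 4.4.** *For every gain matrix $W$, nonconstant $z$ and $t\ge0$,*

$$V(e^{-tL(W)}z)\le V(z)+tG(W).$$

*Proof.* Subtract a number $c_k$ from column $k$ of $W$, for each $k$. Modulo constant vectors, this multiplies $e^{-tL(W)}z$ by $e^{t\sum c_k}$, and it adds $\sum\operatorname{Re}c_k$ to $G(W)$. By Lemma 4.1 *ii)*, both sides change equally. We may therefore assume that each set $\mathcal K_k=\{w_{jk}:j\ne k\}$ contains $0$.

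The vector $z(t)=e^{-tL(W)}z$ stays nonconstant, and $V(z(t))$ is continuous. Since $z$ is arbitrary, it suffices to bound the upper right Dini derivative at $t=0$ by $G(W)$. Take a sequence $t\downarrow0$ realizing this derivative, and let $R_t$ attain the maximum in (10) for $z(t)$. Along a subsequence $R_t\to R$, and by continuity $R$ attains the maximum for $z$. For $\xi\in Z$, put

$$b_\xi(\tau)=\sum_kF_{\mathcal K_k}\big(e^{-\mathrm i\tau}(z_k-\xi)\big)\ge0 .$$

If $z_j=\xi$, then $\langle\dot z_j(0),e^{\mathrm i\tau}\rangle\le b_\xi(\tau)$.

Let $c\in Q(z,R_t)\setminus Q(z(t),R_t)$. For some $j$, with $\xi=z_j$, we have $|\xi-c|\le R_t<|z_j(t)-c|$. Write $c=\xi-se^{\mathrm i\tau}$. Then $s=R_t-O(t)$ is bounded away from zero, so $|z_j(t)-c|\le s+tb_\xi(\tau)+Ct^2$, with $C$ independent of $c$ and $t$. Thus

$$R_t-tb_\xi(\tau)-Ct^2\le s\le R_t .$$

Let $E_{\xi,t}$ be the closed set of angles $\tau$ for which $\xi-se^{\mathrm i\tau}\in Q(z,R_t)$ for some $s$ in this interval. An angle that belongs to infinitely many $E_{\xi,t}$ belongs to the set $E_\xi$ of $Q(z,R)$. Polar coordinates about each $\xi$ and the reverse Fatou lemma give

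$$A(z,R_t)-A(z(t),R_t)\le\sum_\xi\int_{E_{\xi,t}}R_t(tb_\xi+Ct^2)\,d\tau\le tR\sum_\xi\int_{E_\xi}b_\xi\,d\tau+o(t).$$

If $R>r(z)$, Lemma 4.1 *i)* and *iv)* supply the hypotheses of Lemma 4.3, so the last sum is at most $\pi RG(W)/2$. If $R=r(z)$, each $E_\xi$ has at most one point, and the same bound holds because $G(W)\ge0$. In both cases,

$$V(z(t))=\varphi(z(t),R_t)\le\varphi(z,R_t)+tG(W)+o(t).$$

Finally, $R_t\le d(z)+O(t)$ by Lemma 4.1 *i)*, so $\varphi(z,R_t)\le V(z)+O(t^2)$ by Lemma 4.1 *iii)*. ∎

### B. The Worst Switching Network

For a nonempty compact set $\mathcal K\subset\mathbb C$, let $\Lambda_q(\mathcal K)$ be the supremum of $\limsup_{t\to\infty}t^{-1}\log r(z(t))$ over all solutions of (1) with measurable gains $w_{jk}(t)\in\mathcal K$. We can now state the main result.

**Theorem 4.1.** *There is a seminorm $\|\cdot\|$ on $\mathbb C^q$, with $r(z)\le\|z\|\le(2/\sqrt e)\,r(z)$, for which the following hold.*

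*i) For every locally bounded measurable $W(\cdot)$, every solution of (1) satisfies*

$$\|z(t)\|\le\exp\Big(\int_0^tG(W(s))\,ds\Big)\|z(0)\|.$$

*In particular, if all gains lie in $\mathcal K$, then $r(z(t))\le(2/\sqrt e)\,e^{q\Gamma(\mathcal K)t}\,r(z(0))$.*

*ii) For $q\ge3$,*

$$q\Gamma(\mathcal K)-\Big(q-\pi\cot\frac\pi q\Big)\big(\Gamma(\mathcal K)+F_{\mathcal K}(1)\big)\le\Lambda_q(\mathcal K)\le q\Gamma(\mathcal K).\tag{19}$$

*The lower bound already holds for one constant circulant gain matrix. In particular, $\Lambda_q(\mathcal K)=q\Gamma(\mathcal K)-O(1/q)$.*

*Proof.* Define

$$\|z\|=\sup\ e^{-G(W_1)-\dots-G(W_l)}\,r\big(e^{-L(W_l)}\cdots e^{-L(W_1)}z\big),$$

where the supremum is over all finite sequences of gain matrices, including the empty one. By Lemmas 4.1 *ii)* and 4.4, this is a seminorm between $r$ and $2r/\sqrt e$. By construction, $\|e^{-tL(W)}z\|\le e^{tG(W)}\|z\|$ for $t\ge0$.

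*i)* The function $\|z(t)\|$ is locally absolutely continuous. For almost every $t$, we have $z(t+s)=e^{-sL(W(t))}z(t)+o(s)$. Hence $\frac{d}{dt}\|z(t)\|\le G(W(t))\|z(t)\|$ almost everywhere, and integration gives the first claim. If the gains lie in $\mathcal K$, then $G(W)\le q\Gamma(\mathcal K)$.

*ii)* The upper bound follows from *i)*. Let $\zeta=e^{2\pi\mathrm i/q}$. Choose $w_l\in\mathcal K$ maximizing $\operatorname{Re}[w(\zeta^l-1)]$, and set $w_{j,j+l}=w_l$, with indices modulo $q$. The vector $(\zeta^j)_j$ is an eigenvector, and it grows at the rate $\Sigma=\sum_{l=0}^{q-1}F_{\mathcal K}(\zeta^l-1)$.

On the arc from $\zeta^l$ to $\zeta^{l+1}$, write $e^{\mathrm is}=a\zeta^l+b\zeta^{l+1}$ with $a,b\ge0$. Then $a+b\ge1$, and each of $a,b$ has mean $\nu/2$ over the arc, where $\nu=(q/\pi)\tan(\pi/q)$. By sublinearity,

$$F_{\mathcal K}(e^{\mathrm is}-1)\le aF_{\mathcal K}(\zeta^l-1)+bF_{\mathcal K}(\zeta^{l+1}-1)+(a+b-1)F_{\mathcal K}(1).$$

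Averaging over the circle gives $\Gamma(\mathcal K)\le\nu\Sigma/q+(\nu-1)F_{\mathcal K}(1)$, which rearranges to the lower bound in (19). ∎

**Remark 4.1.** The seminorm does not depend on $\mathcal K$. Since the gains are arbitrary measurable functions, the theorem also applies along any solution of a network with state-dependent gains in $\mathcal K$. ♦

The function $u\mapsto G(uW)$ is sublinear. There is therefore a compact convex set $\mathcal R(W)$ with $\max_{\lambda\in\mathcal R(W)}\operatorname{Re}(-u\lambda)=G(uW)$ for all $u\in\mathbb C$.

**Corollary 4.1.** *For all $\lambda\in\mathbb C$ and $z\in\mathbb C^q$,*

$$\|(\lambda I-L(W))z\|\ge\operatorname{dist}(\lambda,\mathcal R(W))\,\|z\|.$$

*In particular, every nonzero eigenvalue of $L(W)$ lies in $\mathcal R(W)$.*

*Proof.* Suppose the distance is $b>0$. Choose $|u|=1$ with $\operatorname{Re}(-u\lambda)=G(uW)+b$, and put $M=u(\lambda I-L(W))$. By Theorem 4.1, $e^{tM}$ contracts the seminorm by the factor $e^{-bt}$. Letting $t\to\infty$ in $z=e^{tM}z-\int_0^te^{sM}Mz\,ds$ gives $\|z\|\le\|Mz\|/b$. An eigenvector for a nonzero eigenvalue is nonconstant, which gives the last claim. ∎

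**Remark 4.2.** If $|w_{jk}|\le1$, then $\mathcal R(W)\subset D(0,4q/\pi)$. If $w_{jk}\in[0,1]$, then $\mathcal R(W)$ lies between the cycloids $\frac q{2\pi}[\tau-\sin\tau\pm\mathrm i(1-\cos\tau)]$, $0\le\tau\le2\pi$, which are the limit curves of [11]. These spectral statements concern constant gains only. The application below needs the full theorem, because switching produces effective complex gains that depend on the link, the time and the state. ♦

### C. The Critical Friction of MCO

For $u\in\mathbb C$, define the sublinear functions

$$\sigma(u)=\frac1{2\pi}\int_0^{2\pi}\big(\operatorname{Re}[u(1+e^{\mathrm i\phi})]\big)_+d\phi,\qquad\Phi(u)=\frac1{2\pi}\int_0^{2\pi}\sigma\big(u(e^{\mathrm is}-1)\big)\,ds .$$

**Lemma 4.5.** *We have $0<\Phi(u)<2$ for $|u|=1$, and $\Phi(e^{\pm\mathrm i\theta})=H(\theta)$ for $0\le\theta\le\pi/2$.*

*Proof.* Substituting $s=2a$ and $\phi=\pi+2b$ gives, for every real $\theta$,

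$$\Phi(e^{\mathrm i\theta})=\frac4{\pi^2}\int_0^\pi\!\!\int_0^\pi\sin a\,\sin b\,\big(\cos(a+b+\theta)\big)_+da\,db .$$

This is even in $\theta$ and lies in $(0,16/\pi^2]$. For $0\le\theta\le\pi/2$, the cosine is positive where $a+b<\pi/2-\theta$ and where $(\pi-a)+(\pi-b)<\pi/2+\theta$. Hence

$$\Phi(e^{\mathrm i\theta})=\frac4{\pi^2}\Big[J\Big(\frac\pi2-\theta\Big)+J\Big(\frac\pi2+\theta\Big)\Big],$$

where $J(\psi)=[(3-\psi^2)\sin\psi-3\psi\cos\psi]/8$ is the threefold convolution of $\sin$ on $[0,\infty)$. This equals (3). ∎

The next lemma shows that $\rho$ decides the convergence of the whole algorithm.

**Lemma 4.6.** *If $\rho<1$, then for every $f$, every sequence of digraphs and every initial state, $v_j(t)\to0$, and all $x_j(t)$ and $p(t)$ tend to a common limit.*

*Proof.* By Lemma 2.2, the differences between agents decay geometrically. Fix a coordinate, and put $v=v_1$ and $g=x_1-v_1-p$. Up to geometrically decaying terms, (5)–(7) give

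$$(v,g)\mapsto\big((m-\kappa)v-\kappa g,\ (1-s)(v+g)\big),\qquad s\in\{\kappa,1\}.$$

Use the norm $(v^2+\kappa g^2/(1-\kappa))^{1/2}$. The squared norm of the image is at most $((m-\kappa)v-\kappa g)^2+\kappa(1-\kappa)(v+g)^2$. For $m=1$ this is $1-\kappa$ times the squared norm of $(v,g)$. For $m=0$ it is $\kappa(v+g)^2$, which is at most the squared norm by the Cauchy–Schwarz inequality.

The map is affine in $m$, so its norm is at most $1-m+m\sqrt{1-\kappa}<1$. Thus $v$ and $g$ decay geometrically, and the increments of $x_1$ are summable. ∎

**Theorem 4.2.** *Fix $\delta\in(0,1)$ and $\omega_0\in(0,\pi)$ with $\omega_0/\pi$ irrational. There is $\varepsilon_0>0$, depending only on $\delta$ and $\omega_0$, such that the following hold for (5)–(7) whenever $|\omega-\omega_0|\le\varepsilon_0$ and $\varepsilon=q|\beta|\le\varepsilon_0$.*

*C1) For every sequence of digraphs, the variables of Lemma 3.1 satisfy*

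$$r(z(t))\le2\,m^{t/2}e^{(H(\theta)+\delta)\varepsilon t}\,r(z(0)).$$

*Hence $\log\rho\le\frac12\log m+(H(\theta)+\delta)\varepsilon$. If $\log(1/m)>2(H(\theta)+\delta)\varepsilon$, the algorithm converges for every objective, every sequence of digraphs and every initial state.*

*C2) If also $q\ge1/\varepsilon_0$, then $\log\rho\ge\frac12\log m+(H(\theta)-\delta)\varepsilon$. If moreover $\log(1/m)<2(H(\theta)-\delta)\varepsilon$, some periodic sequence of digraphs makes the algorithm diverge exponentially, for every objective and almost every initial state.*

*Proof.* Write $H=H(\theta)$. Put $\Phi_0=\min_{|u|=1}\Phi(u)$, so that $0<\Phi_0\le H(0)<1$, and let $\delta_1=\delta\Phi_0/24$. For $|u|=|\chi|=1$, the functions $\phi\mapsto(\operatorname{Re}[u(1+\chi e^{\mathrm i\phi})])_+$ are uniformly bounded and Lipschitz. By Weyl's equidistribution theorem, there is an $N$ such that

$$\Big|\frac1N\sum_{s=t}^{t+N-1}\big(\operatorname{Re}[u(1+\chi e^{-2\mathrm i\omega s})]\big)_+-\sigma(u)\Big|\le\delta_1|u|\tag{20}$$

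for all $t$, all $u$, all $|\chi|=1$ and all $\omega$ near $\omega_0$. From now on, $\varepsilon_0$ is reduced only in terms of $N$ and $\delta_1$. In particular, we require $4N\varepsilon_0\le1$.

Allow weights $a_{jk}(s)\in[0,1]$, which does not change $\rho$ by Lemma 2.2. We drop the constant vectors in Lemma 3.1. Let $y=y(t)$. Let $\chi_{jk}=\overline{(y_k-y_j)}/(y_k-y_j)$, with $\chi_{jk}=1$ if $y_k=y_j$. Expanding the product of the $N$ maps $I+T_s$ gives

$$y(t+N)=y-L(W)y+\mathbf e,\qquad w_{jk}=\beta\sum_{s=t}^{t+N-1}a_{jk}(s)\big(1+\chi_{jk}e^{-2\mathrm i\omega s}\big),\tag{21}$$

where $|\mathbf e|_\infty\le[(1+4\varepsilon)^N-1-4N\varepsilon]\,r(y)\le16N^2\varepsilon^2r(y)$.

*C1)* By (20), $\operatorname{Re}(w_{jk}u)\le N(\sigma(\beta u)+\delta_1|\beta u|)$ for every $u$. Hence $G(W)\le N\varepsilon(H+2\delta_1)$ by Lemma 4.5. Also, $|L(W)y'|_\infty\le4N\varepsilon r(y')$ for every $y'$. Thus $y-L(W)y$ differs from $e^{-L(W)}y$ by at most $16N^2\varepsilon^2r(y)$ in each entry. For small $\varepsilon_0$, Theorem 4.1 now gives

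$$\|y(t+N)\|\le\big(e^{N\varepsilon(H+2\delta_1)}+40N^2\varepsilon^2\big)\|y\|\le e^{N\varepsilon(H+\delta)}\|y\| .$$

Iterate this bound. A final incomplete block and the passage from $\|\cdot\|$ to $r$ cost a factor at most $(2/\sqrt e)(1+4\varepsilon)^N$, which is below $2$ for small $\varepsilon_0$. Since $|\alpha|=\sqrt m$, the estimate for $z$ follows. Lemma 4.6 gives convergence.

*C2)* We construct a trajectory that is a regular polygon every $N$ steps. Let $\mathcal Z$ be the compact convex set with support function $\Phi$. It contains $D(0,\Phi_0)$ and a point $c_*$ with $\operatorname{Re}(\beta c_*)=|\beta|H$. For $c=(1-\delta/4)c_*$, convexity and $H<2$ give

$$D(c,6\delta_1)\subset\mathcal Z,\qquad\operatorname{Re}(\beta c)\ge|\beta|(H-\delta/2).$$

Suppose that $y_j=\chi\zeta^j$, where $|\chi|=1$ and $\zeta=e^{2\pi\mathrm i/q}$. As the weights of agent $j$ in the block vary, the number

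$$b_j=-\frac{(L(W)y)_j}{Nq\beta y_j}=\frac1{Nq}\sum_{k\neq j}\sum_sa_{jk}(s)(\zeta^{k-j}-1)\big(1+\chi_{jk}e^{-2\mathrm i\omega s}\big)$$

ranges over a compact convex set. By (20), its support function at a unit vector $u$ is at least $q^{-1}\sum_l\sigma(u(\zeta^l-1))-2\delta_1$. These Riemann sums converge uniformly in $u$, so for $q\ge1/\varepsilon_0$ this is at least $\Phi(u)-3\delta_1$.

The set therefore contains $D(c,3\delta_1)$, and hence a triangle containing $B=D(c,\delta_1)$. Choose weights realizing the three vertices, and interpolate affinely. Every $b\in B^q$ is then realized by weights that depend continuously on $b$, and (21) becomes

$$y_j(t+N)=(1+Nq\beta b_j)y_j+\mathbf e_j(b).$$

If $16N\varepsilon_0\le\delta_1$, the continuous map $b\mapsto\big(c-\mathbf e_j(b)/(Nq\beta y_j)\big)_j$ sends $B^q$ into itself. By Brouwer's theorem it has a fixed point, at which

$$y(t+N)=(1+Nq\beta c)\,y(t).$$

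This is again a regular polygon, and (9) commutes with positive scaling, so the construction can be repeated indefinitely. For small $\varepsilon_0$,

$$|1+Nq\beta c|\ge1+N\varepsilon(H-\delta/2)\ge e^{N\varepsilon(H-\delta)},$$

which gives the lower bound on $\rho$.

If $\rho>1$, Lemma 2.2 provides a finite sequence of unweighted digraphs whose product has spectral radius greater than one. Repeating it makes the disagreement grow exponentially from all initial states outside a proper subspace. ∎

**Remark 4.3.** Since $H>0$, the frictionless case $m=1$ falls under C2) when $\delta$ is small. In this regime, no choice of norm can make the nonexpansiveness hypothesis H3 of [1] hold for all digraphs. ♦

## V. Evaluation of the Bounds

### A. Robustness Margins of Consensus

Table I evaluates (2) for four uncertainty sets, with $0\le\theta\le\pi/2$. Each entry follows by substituting $e^{\mathrm is}-1=2\mathrm ie^{\mathrm ia}\sin a$, $s=2a$. For example, the third is $\frac4\pi\int_0^{\pi/2}\sin a\,\sin(\theta-a)\,da$.

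**Table I. Worst-case growth rate per agent**

| Network | $\mathcal K$ | $\Gamma(\mathcal K)$ |
|---|---|---|
| Any digraph, common rotation | $\{0,e^{\mathrm i\theta}\}$ | $(\sin\theta-\theta\cos\theta)/\pi$ |
| Any digraph, a phase error on each link | $\{0\}\cup\{e^{\mathrm i\phi}:-\theta\le\phi\le\theta\}$ | $2(\sin\theta-\theta\cos\theta)/\pi$ |
| Complete graph, a phase error on each link | $\{e^{\mathrm i\phi}:-\theta\le\phi\le\theta\}$ | $(2/\pi)\sin\theta-\cos\theta$ |
| Complete graph, relative error at most $b$ | $D(1,b)$ | $4b/\pi-1$ |

Thus planar consensus on the complete graph tolerates arbitrary time-varying bearing errors bounded by any $\theta<\arctan(\pi/2)\approx57.5^\circ$. It also tolerates relative errors bounded by any $b<\pi/4$. Both statements hold for every $q$, and by (19) neither constant can be increased.

### B. Fixed and Switching Topologies in MCO

For a fixed digraph, first-order perturbation of the simple eigenvalue $\alpha$ shows that the disagreement has eigenvalues $\alpha(1-\beta\lambda+O(\varepsilon^2))$ and their conjugates, where $\lambda$ is a Laplacian eigenvalue. Apply Theorem 4.1 with $\mathcal K=\{0,\beta\}$. It follows that the worst fixed digraph obeys the bounds on $\log\rho$ in Theorem 4.2 with $H$ replaced by $H_0(\theta)=(\sin\theta-\theta\cos\theta)/\pi$. Since $\sigma(u)\ge(\operatorname{Re}u)_+$, strictly for nonreal $u$, we have $H>H_0$ at every phase.

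**Table II. Leading-order critical friction divided by $2\varepsilon$**

| $\theta$ | $0$ | $\pi/6$ | $\pi/4$ | $\pi/3$ | $\pi/2$ |
|---|---|---|---|---|---|
| Fixed digraphs, $H_0$ | 0 | 0.0148 | 0.0483 | 0.1090 | 0.3183 |
| Switching digraphs, $H$ | 0.0540 | 0.1023 | 0.1628 | 0.2471 | 0.4775 |

With position coupling only ($\theta=\pi/2$), switching raises the critical friction by the factor $3/2$. With purely dissipative coupling ($\theta=0$), no fixed digraph is destabilizing to first order, but switching produces the growth rate $(3/\pi^2-1/4)\varepsilon$.

## VI. Conclusion

We have constructed a Lyapunov function common to all networks with complex gains. It determines their worst-case growth rate under arbitrary switching up to $O(1/q)$, for every uncertainty set, with an overshoot bound independent of the number of agents. For MCO it yields the friction that separates convergence under all topologies from exponential divergence.

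Theorem 4.1 holds at every coupling strength. Theorem 4.2 is sharp only to first order in the coupling, assumes constant gains, and does not assert that the limit minimizes the objective. Strong coupling, random attraction gains, and the analogue of Theorem 4.1 for noncommuting matrix gains remain open.
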